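# A Sharp Gap in the Degree of Sum-of-Squares Certificates of Essential Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuy's incumbent transcending method ends with evidence that no point improves the incumbent by $\varepsilon$ while satisfying the nonconvex constraints with margin $\varepsilon$. For polynomial data, such evidence can take the form of an identity with one sum-of-squares multiplier for each inequality. We prove that, for a fixed problem in $n\ge2$ variables and a fixed incumbent, the least degree of this identity either stays bounded as $\varepsilon\to0$ or grows at least like $(\log 1/\varepsilon)^{1/(2n-2)}$. The exponent is best possible. For each integer $p$ with $2\le p\le 2n-2$ we construct a problem, with an isolated optimal solution, for which the degree has exact order $(\log1/\varepsilon)^{1/p}$. With one more variable, the same orders occur in d.c. and monotonic optimization.

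**Key words:** Essential $\varepsilon$-optimal solution, Incumbent transcending, Isolated feasible point, Lower degree bound, Sum of squares.

## 1. Introduction

Consider the problem

$$\min\{f(x)\mid h_i(x)\ge0\ (i=1,\dots,m),\ x\in D\},\tag{P}$$

where $D=\{x\in\mathbb R^n\mid g_j(x)\le0,\ j=1,\dots,l\}$. Its optimum may be an isolated feasible point, which the slightest tightening of the constraints destroys. Tuy [16] therefore looks for an *essential optimal solution*, that is, a best nonisolated feasible point. He calls a nonisolated feasible point $\bar x$ *essential $\varepsilon$-optimal* if $f(x)\ge f(\bar x)-\varepsilon$ whenever $x\in D$ and $\min_ih_i(x)>\varepsilon$.

His successive incumbent transcending (SIT) algorithm treats the objective as one more constraint. With $\gamma=f(\bar x)$, it can stop once it has evidence that the system

$$f(x)\le\gamma-\varepsilon,\qquad h_i(x)\ge\varepsilon\ (i=1,\dots,m),\qquad x\in D\tag{1}$$

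has no solution. Tuy proves finite termination for each fixed $\varepsilon$. We ask how far such a statement can be improved. Can the size of the final evidence be independent of $\varepsilon$? If not, how slowly can it grow?

We answer these questions for polynomial data and for evidence of the form

$$-1=\sigma_0+\sigma\,(\gamma-\varepsilon-f)+\sum_i\sigma_i\,(h_i-\varepsilon)-\sum_j\sigma'_j\,g_j,\tag{2}$$

where all multipliers are sums of squares of polynomials. We call (2) a *certificate*. Its degree is the largest degree of its terms, and the search for a certificate of given degree is a semidefinite program. Let $d(\varepsilon)$ be the least degree of a certificate, or $\infty$ if there is none. If (1) is unsolvable and one of the $g_j$ is a ball constraint, then $d(\varepsilon)<\infty$ by Putinar's theorem [12].

Degree bounds are well understood for the usual representation of $f-\gamma+\varepsilon$, in which the constraints are fixed and the multiplier of $f$ is constant. Lower bounds were given by Stengle [15] and by Baldi and Slot [1]. The worst-case order is now known to be $\varepsilon^{-1/2}\log^2(1/\varepsilon)$ ([3], see also [17]). These lower bounds do not apply to (2), where $\sigma$ is free. At the other extreme, if every product of the inequalities receives its own multiplier, the degree is bounded independently of $\varepsilon$ [9]. For identities of type (2), Jacobi and Prestel [8] showed that existence is governed by the isotropy of quadratic forms over function fields. Their theory is qualitative, and we make it quantitative.

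Our first result (Theorem 1) is that, for fixed data and $n\ge2$, either $d(\varepsilon)$ is bounded or

$$d(\varepsilon)\ge c\,(\log1/\varepsilon)^{1/(2n-2)}$$

for some $c>0$ and all small $\varepsilon$. No regularity is assumed. Our second result (Theorem 2) is that each order $(\log1/\varepsilon)^{1/p}$, $p=2,\dots,2n-2$, is attained exactly. In the examples, the only feasible point better than the incumbent is one isolated point.

Section 2 collects the algebraic tools. Section 3 proves the lower bound, and Section 4 constructs the problems that attain it. Section 5 transfers them to d.c. and monotonic optimization. Section 6 works out the smallest case, and Section 7 draws some conclusions.

## 2. Families without Cancellation

Let $K$ be a finitely generated, formally real field extension of $\mathbb R$, and let $\dim K$ be its transcendence degree. Let $\Phi=(a_i)$ be a finite family of nonzero elements of $K$. A *$\Phi$-sum* is a finite sum $\sum_\nu a_\nu P_\nu^2$ in which each $a_\nu$ is a member of $\Phi$, repetitions being allowed. The family is *strongly anisotropic* if a $\Phi$-sum vanishes only when all $P_\nu$ vanish.

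A *model* of $K$ is a smooth irreducible affine variety $U$ over $\mathbb R$ with function field $K$. We write $\mathbb R[U]_k$ for the restrictions to $U$ of polynomials of degree at most $k$. By the Artin–Lang theorem [4], $U(\mathbb R)$ is nonempty. Proper subvarieties are nowhere dense in it. Call $\Phi$ *definite* if its members have one common strict sign on a nonempty open subset of $U(\mathbb R)$. Again by Artin–Lang, a family that is not definite has members of both signs in every ordering of $K$.

Let $v$ be a valuation of $K$. Group the members of $\Phi$ by their value modulo twice the value group. Within each group, divide by one member and by suitable squares to obtain units, and pass to the residue field. This gives the *residue families* of $\Phi$. If the residue field is real and all residue families are strongly anisotropic, then $\Phi$ is strongly anisotropic, as one sees from the terms of least value in a $\Phi$-sum.

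We use two known theorems.

**(BP)** (Bröcker [5], Prestel [10].) *If $\Phi$ is strongly anisotropic and has members of both signs in every ordering, then $K$ has a nontrivial valuation with real residue field for which all residue families of $\Phi$ are strongly anisotropic.*

**(S)** (Sadullaev [13].) *Let $\Omega\subset U(\mathbb R)$ be compact with nonempty interior, and let $\Omega'\subset U(\mathbb C)$ be compact. There is $B\ge1$ such that $\sup_{\Omega'}|P|\le B^k\sup_\Omega|P|$ for all $k$ and all $P\in\mathbb R[U]_k$.*

Sadullaev's theorem concerns nonpluripolar compact subsets of irreducible complex algebraic varieties. It applies because $U$, being smooth with a real point, remains irreducible over $\mathbb C$, and $\Omega$ contains a real coordinate ball.

We now measure how nearly a $\Phi$-sum can vanish. Let $r\ge1$, and write $\|\cdot\|$ for the supremum norm on $\Omega$. We say that $\Phi$ *has exponent $r$* if, for every model $U$ with $\Phi\subset\mathbb R[U]$ and every $\Omega$ as in (S), there is a constant $C$ such that

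$$\Big\|\sum_\nu a_\nu P_\nu^2\Big\|\ge e^{-Ck^r}\sum_\nu\|P_\nu\|^2\qquad(k\ge1,\ P_\nu\in\mathbb R[U]_k).\tag{3}$$

A family with exponent $r$ also has every larger exponent.

**LEMMA 1.** (i) *If (3) holds for one pair $(U,\Omega)$ and for the family $s^2\Phi$, where $0\ne s\in K$, then $\Phi$ has exponent $r$.*

(ii) *A definite family has exponent 1.*

*Proof.* (i) Let $U'$ be any model on which $\Phi$ is regular. Its coordinates have a common denominator $u\in\mathbb R[U]$, so $u^k\mathbb R[U']_k\subset\mathbb R[U]_{O(k)}$. By (S), a change of $\Omega$ within one model changes both sides of (3) by factors $e^{O(k)}$. We may therefore use, for both models, one set $\Omega$ in a common Zariski open subset where $u$ and $s$ are regular and nonzero. Now apply (3) to the functions $u^kP_\nu$.

(ii) Choose $\Omega$ so that the members of $\Phi$ have one strict sign on it. Then the left side of (3) is at least a positive constant times $\|\sum P_\nu^2\|$. Let $N=\dim\mathbb R[U]_k$, which is polynomially bounded in $k$. Choose $\xi_1,\dots,\xi_N\in\Omega$ maximizing the absolute determinant of the values of a basis. The corresponding Lagrange basis has norm at most 1, so $\|P\|\le\sum_i|P(\xi_i)|$ on $\mathbb R[U]_k$. Hence $\sum\|P_\nu\|^2\le N^2\|\sum P_\nu^2\|$. □

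By a *prime divisor* of $K$ we mean an irreducible hypersurface $E$ in a smooth variety with function field $K$, together with a function $t$ of order one along $E$. Its function field $K_E$ has dimension $\dim K-1$. If $a_i$ has order $e_i$ along $E$, we take the two residue families to consist of the functions $(a_i/t^{e_i})|_E$ with $e_i$ even and with $e_i$ odd. One of them may be empty. The reduction of (BP) to prime divisors goes back to Schülting [14]. We include a proof of the form we need.

**LEMMA 2.** *If $\Phi$ is strongly anisotropic and not definite, there is a prime divisor for which $K_E$ is real and both residue families are strongly anisotropic.*

*Proof.* Take $v$ from (BP). Its residue field is real, so $v$ is trivial on $\mathbb R$. By Hironaka's theorem [7], there is a smooth projective variety with function field $K$ on which the zeros and poles of the $a_i$ form a divisor with simple normal crossings. Let $\zeta$ be the centre of $v$ on it. This is not the generic point, and its residue field $K_\zeta$ embeds in that of $v$. For suitable regular parameters $t_1,\dots,t_s$ at $\zeta$, we have $a_i=u_it^{\alpha_i}$ with units $u_i$ and $\alpha_i\in\mathbb Z^s$.

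Members whose $\alpha_i$ agree modulo 2 belong to the same group for $v$. Thus each family

$$(u_i(\zeta)\mid\alpha_i\equiv\alpha \bmod 2)\tag{4}$$

is, up to squares and a common factor, part of a residue family for $v$. It is therefore strongly anisotropic over $K_\zeta$.

Let $E$ be the hypersurface defined at $\zeta$ by $t_1=0$. Taking orders successively along $t_2,\dots,t_s$ gives a valuation of $K_E$ with residue field $K_\zeta$, so $K_E$ is real. Under this valuation, the two residue families along $E$ split into the families (4). Hence they are strongly anisotropic. □

## 3. Lower Bound for the Degree

The next lemma is the main step. We expand a $\Phi$-sum in powers of $t$ and locate one coefficient in which the residue family dominates all other contributions.

**LEMMA 3.** *Suppose that, for a prime divisor with $K_E$ real, both residue families of $\Phi$ have exponent $r$.*

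(i) *The family $\Phi$ has exponent $r+2$.*

(ii) *Fix $x_1,\dots,x_n\in K$, and attach an element $b_i\in K$ to each $a_i$. There is a constant $C$ with the following property. If $\varepsilon>0$, $k\ge1$ and*

$$\sum_\nu(a_\nu-\varepsilon b_\nu)P_\nu^2=0,$$

*where the $P_\nu$ are polynomials of degree at most $k$ in $x_1,\dots,x_n$, not all zero in $K$, then $\varepsilon\ge\exp(-Ck^{r+1})$.*

*Proof.* Choose a model $U$ meeting $E$ on which $t$ generates the ideal of $E$ and is part of a system $(t,y)$ of étale coordinates. Then $E\cap U$ is a model of $K_E$, and $\partial=\partial/\partial t$ is a derivation of $\mathbb R[U]$. Multiplying by a common square, we may assume $a_i,b_i\in\mathbb R[U]$. By Lemma 1(i), and by clearing denominators in (ii), it suffices to treat $P_\nu\in\mathbb R[U]_k$. All constants below are independent of $k$, $\varepsilon$ and the $P_\nu$.

*Taylor coefficients.* For $P\in\mathbb R[U]$ put $P_i=(\partial^iP/i!)|_E$. If $P$ has degree at most $k$, then $P_i$ has degree at most $k+O(i)$.

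Near a real point of $E\cap U$, the functions $(t,y)$ are holomorphic coordinates. Multiplying $t$ by a positive constant changes the residues only by positive constant factors. We may thus assume that the chart contains

$$\Omega'=\{t\in\mathbb C,\ |t|\le2,\ y\in\Omega_E\},$$

where $\Omega_E$ is a real cube. Let $\Omega=[-1,1]\times\Omega_E$. Norms are taken on $\Omega$ for functions on $U$, and on $\Omega_E$ for functions on $E$.

Cauchy's estimate and (S) give

$$\|P_i\|\le2^{-i}B^k\|P\|\qquad(P\in\mathbb R[U]_k).\tag{5}$$

Choose an integer $N=O(k)$ with $2^{-N}B^k\le1/2$. Summing the Taylor series, we obtain

$$\|P\|\le2\sum_{i\le N}\|P_i\|.\tag{6}$$

Let $e_\nu$ be the order of $a_\nu$ along $E$, and let $\bar e$ be the largest order of a member of $\Phi$. Put $J=2N+\bar e$ and

$$F=\sum_\nu a_\nu P_\nu^2,\qquad T=\sum_\nu\|P_\nu\|^2,\qquad s_j=\sum_{(\nu,i):\ 2i+e_\nu=j}\|P_{\nu,i}\|^2.$$

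We may assume $T>0$. By (5) and (6),

$$s_j\le B^{2k}T\quad\text{for all }j,\qquad T\le4(J+1)^2\max_{j\le J}s_j.\tag{7}$$

The coefficient $F_j$ is the sum of the terms $a_{\nu,\ell}P_{\nu,i}P_{\nu,i'}$ with $\ell+i+i'=j$ and $\ell\ge e_\nu$. The terms with $\ell=e_\nu$ and $i=i'$ form a sum for the residue family of the parity of $j$. For $j\le J$ the degrees involved are $O(k)$, so this part has norm at least $e^{-C_1k^r}s_j$.

To each remaining term attach the pair $(j',j'')=(2i+e_\nu,\,2i'+e_\nu)$. Then $j'+j''\le2j$ and $(j',j'')\ne(j,j)$. The pair and $\nu$ determine the term, and the norms $\|a_{\nu,\ell}\|$ are bounded by (5). The Cauchy–Schwarz inequality in $\nu$ therefore yields

$$\|F_j\|\ge e^{-C_1k^r}s_j-C_2\sum_{\substack{j'+j''\le2j\\(j',j'')\ne(j,j)}}\sqrt{s_{j'}s_{j''}}\qquad(j\le J).\tag{8}$$

*Choice of a coefficient.* Put $H=2J+2\bar e+1$ and $A=C_3k^r$, with $C_3$ large. Define decreasing weights

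$$w_j=\exp\big(A(H-j)^2\big),\qquad0\le j\le H.$$

From now on let $j$ be an index maximizing $w_js_j$. Since $w_{J+1}\le e^{-A}w_J$ and $r\ge1$, the inequalities (7) force $j\le J$ when $C_3$ is large. Also $s_j>0$.

For $0\le j',j''\le H$ write $\alpha=j-j'$ and $\beta=j-j''$. The maximality of $w_js_j$ gives

$$\sqrt{s_{j'}s_{j''}}\le s_j\exp\Big(-A(H-j)(\alpha+\beta)-\frac A2(\alpha^2+\beta^2)\Big).\tag{9}$$

In (8) we have $\alpha+\beta\ge0$ and $(\alpha,\beta)\ne(0,0)$, so each summand is at most $e^{-A/2}s_j$. There are $O(k^2)$ summands. For $C_3$ large it follows that

$$\|F_j\|\ge\tfrac12e^{-C_1k^r}s_j.\tag{10}$$

*Proof of* (i). For all $j'\le J$ we have $s_j\ge e^{-AH^2}s_{j'}$. As $AH^2=O(k^{r+2})$, (7) gives $s_j\ge e^{-O(k^{r+2})}T$. By (5), $\|F\|\ge e^{-O(k)}\|F_j\|$. Together with (10), this proves (3) with exponent $r+2$.

*Proof of* (ii). Here $F=\varepsilon G$, where $G=\sum b_\nu P_\nu^2$. Expand $G_j$ and attach pairs $(j',j'')$ to its terms by the same formula. Now $j'+j''\le2j+2\bar e\le H$, so $\alpha+\beta\ge-2\bar e$. By (9),

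$$\|G_j\|\le C_4(H+1)^2\exp(2\bar eAH)\,s_j.$$

Since $AH=O(k^{r+1})$, comparison with (10) completes the proof. □

**PROPOSITION 1.** *Every strongly anisotropic family in $K$ has exponent $\max\{1,\,2\dim K-1\}$.*

*Proof.* Definite families are covered by Lemma 1(ii). If $\dim K=0$, then $K=\mathbb R$ and the family is definite.

Suppose that $\dim K=1$ and the family is not definite. Lemma 2 gives a real point of a smooth curve at which each residue family has constant sign. On one side of that point all the $a_i$ have the same sign, a contradiction.

For $\dim K\ge2$, use Lemma 2, induction on the dimension, and Lemma 3(i). □

**THEOREM 1.** *Let $f,h_i,g_j$ be real polynomials in $n\ge2$ variables, and let $\gamma\in\mathbb R$. Then one of the following holds:*

(a) *$d(\varepsilon)$ is bounded on $(0,\infty)$;*

(b) *there is $c>0$ such that $d(\varepsilon)\ge c(\log1/\varepsilon)^{1/(2n-2)}$ for all sufficiently small $\varepsilon>0$.*

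*Proof.* List the polynomials $1$, $\gamma-\varepsilon-f$, $h_i-\varepsilon$, $-g_j$ as $a_i-\varepsilon b_i$, with $b_i\in\{0,1\}$. We first pass to a function field, in the manner of [8].

In $\mathbb R[x,\tau,\tau^{-1}]$ consider the quadratic module of all sums of terms $(a_i-\tau^2b_i)P^2$. If it contains $-1$, the substitution $\tau=\sqrt\varepsilon$ proves (a). Otherwise it lies in a quadratic module $M$ that is maximal among those not containing $-1$. The set $M\cap-M$ is then a prime ideal [11, Section 5.1]. Let $\mathfrak p$ be its intersection with $\mathbb R[x]$, and let $K$ be the fraction field of $\mathbb R[x]/\mathfrak p$.

Every $a_i$ belongs to $M$. Thus, if a sum $\sum a_\nu P_\nu^2$ with $P_\nu\in\mathbb R[x]$ lies in $\mathfrak p$, each of its terms lies in $\mathfrak p$. Consequently $K$ is real, and the nonzero classes of the $a_i$ form a strongly anisotropic family $\Phi$ containing 1. Moreover, $a_i\in\mathfrak p$ implies $b_i=0$, since otherwise $-\tau^2\in M$ and hence $-1\in M$.

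If $\Phi$ is definite, there is a real zero of $\mathfrak p$ at which every $a_i\notin\mathfrak p$ is positive. This point solves (1) for small $\varepsilon$, so $d(\varepsilon)=\infty$.

If $\Phi$ is not definite, Lemma 2 and Proposition 1 give a prime divisor whose residue families have exponent $2n-3$. Take a certificate of degree at most $k$, add 1 to both sides, and reduce modulo $\mathfrak p$. We obtain a relation as in Lemma 3(ii), one of whose terms is $1\cdot1^2$. Hence $\varepsilon\ge\exp(-Ck^{2n-2})$, which proves (b). □

## 4. Attaining the Bound

Let $\Phi$ be a family of polynomials containing 1. Denote by $Q_k(\Phi)$ the cone of polynomial $\Phi$-sums whose terms have degree at most $k$. A linear functional $L$ on the polynomials of degree at most $k$ is *$k$-positive* if it is nonnegative on $Q_k(\Phi)$. For $a\in\Phi$ it then satisfies the Cauchy–Schwarz inequality

$$L(aFG)^2\le L(aF^2)\,L(aG^2),\tag{11}$$

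provided that the degrees on the right are at most $k$.

Such inequalities make moment sequences logarithmically convex, a viewpoint developed in [2]. Strongly convex weights, like those in Lemma 3, are a classical source of positive functionals [6]. Our examples force this strong convexity on every positive functional.

Let $\Phi\subset\mathbb R[y]$ contain 1, and let $q\in\mathbb R[y]$ be nonconstant. We say that $(\Phi,q)$ is *of type $r$* if:

(A1) $\Phi$ has exponent $r$ in $\mathbb R(y)$;

(A2) $|q|>1$ at some point of the open unit ball;

(A3) there are an integer $C\ge2\deg q$ and $c>0$ such that, for all large $k$, every $Ck$-positive $L$ satisfies $L(q^{2k})\le e^{-ck^r}L(1)$.

We start from two pairs. The second uses the standard example of an indefinite, strongly anisotropic form [10].

**LEMMA 4.** (i) *The pair $\Phi_1=(1,\,1-4y,\,1+4y)$, $q=2y$ is of type 1.*

(ii) *The pair $\Phi_2=(1,\,y_1,\,y_2,\,-y_1y_2,\,1-y_1^2-y_2^2)$, $q=4y_1y_2$ is of type 2.*

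*Proof.* Condition (A2) is clear in both cases.

(i) The family is definite, which gives (A1). Furthermore,

$$2(1-4q^2)=(1-4y)^2(1+4y)+(1+4y)^2(1-4y).$$

Multiplying by even powers of $q$, we obtain $L(q^{2k})\le4^{-k}L(1)$.

(ii) For (A1) we repeat the argument of Lemma 3 with monomial coefficients. Let $F=\sum a_\nu P_\nu^2$ with $\deg P_\nu\le k$. The lowest term of $a_\nu$ is $\pm y^{e_\nu}$, where $e_\nu\in\{0,1\}^2$ and the sign depends only on $e_\nu$. For $j\in\{0,\dots,2k+1\}^2$ put $s_j=\sum_{2i+e_\nu=j}P_{\nu,i}^2$. As in (8),

$$|F_j|\ge s_j-\sum\sqrt{s_{j'}s_{j''}},$$

the sum being over $(j',j'')\ne(j,j)$ with $j'+j''\le2j$ componentwise.

Choose $j$ to maximize $s_j\exp(8|H-j|^2)$, where $H=(2k+1,2k+1)$. As in (9), the last sum is at most

$$s_j\sum_{0\ne\alpha\in\mathbb Z^4}e^{-4|\alpha|^2}\le s_j/2.$$

Hence $|F_j|\ge e^{-O(k^2)}\max_{j'}s_{j'}$. Coefficient norms and the supremum norm on $[-1,1]^2$ differ by factors $e^{O(k)}$, so (A1) follows.

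For (A3), let $L$ be $(8k+8)$-positive, and put $\mu_{ij}=L(y_1^{2i}y_2^{2j})$ for $0\le i,j\le2k+1$. These numbers are nonnegative. They are nonincreasing in each index because $1-y_1^2-y_2^2\in\Phi_2$. We claim that

$$\mu_{2k,2k}\le2^{-k^2/2}\mu_{00}.\tag{12}$$

If some $\mu_{ij}$ vanishes, so does $\mu_{2k+1,2k+1}$. Then (11) gives $\mu_{2k,2k}=0$. We may thus assume that all $\mu_{ij}$ are positive.

Fix $k\le i,j<2k$ and let $\Lambda(P)=L(y_1^{2i}y_2^{2j}P)/\mu_{ij}$. Let $X,Y$ be the positive multiples of $y_1,y_2$ with $\Lambda(X^2)=\Lambda(Y^2)=1$. Since $\Lambda(XY)\le0$, we have $\Lambda(X+Y)^2\le\Lambda((X+Y)^2)\le2$. So one of $\Lambda(X),\Lambda(Y)$ is at most $1/\sqrt2$. If it is the first, then

$$1=\Lambda(X^2)^2\le\Lambda(X)\Lambda(X^3)\le\Lambda(X)\sqrt{\Lambda(X^4)}$$

gives $\Lambda(X^4)\ge2$. The other case is symmetric. Thus

$$\mu_{ij}\mu_{i+2,j}\ge2\mu_{i+1,j}^2\qquad\text{or}\qquad\mu_{ij}\mu_{i,j+2}\ge2\mu_{i,j+1}^2.$$

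By symmetry, assume that the first inequality holds for at least half of the $k^2$ pairs. For some $j$ it then holds for at least $k/2$ values of $i$. The ratios $\mu_{i+1,j}/\mu_{ij}$ are nondecreasing in $i$, are at most 1, and at least double at each of those values. They are therefore at most $2^{-k/2}$ for $i\le k$. Hence $\mu_{kj}\le2^{-k^2/2}\mu_{0j}$, which implies (12).

Using (12) with $\lfloor k/2\rfloor$ in place of $k$, we get $L(q^{2k})\le16^k\,2^{-\lfloor k/2\rfloor^2/2}L(1)$. This proves (A3). □

The following construction raises the type by two and adds one variable. Given $(\Phi,q)$, introduce $x=(t,z)$, where $z$ has as many components as $y$. For $a\in\Phi$ let $e(a)$ be the least positive odd integer with $e(a)\ge\deg a$, and put $\delta=\deg q$. Let $\Phi^+$ consist of $1$, $1-|x|^2$ and the homogeneous polynomials

$$t^{e(a)}a(z/t)\quad(a\in\Phi),\qquad t^{2\delta}\big(q(z/t)^2-1\big),\qquad t^2-|z|^2.\tag{13}$$

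The choice $a=1$ shows that $t$ is one of them.

**LEMMA 5.** *Let $(\Phi,q)$ be of type $r$.*

(i) *The forms (13) are simultaneously nonnegative only at $x=0$.*

(ii) *In the coordinates $(t,y)$, where $y=z/t$, both residue families of $\Phi^+$ along $t=0$ have exponent $r$.*

(iii) *There are an integer $C'$ and $c>0$ such that, for large $k$, every $C'k$-positive functional for $\Phi^+$ satisfies*

$$L(t^2)\le e^{-4ck^{r+1}}L(1),\qquad L(t^{2k})\le e^{-4ck^{r+2}}L(1).$$

(iv) *The pair $(\Phi^+,2t)$ is of type $r+2$.*

*Proof.* (i) At such a point $t\ge0$, and $t=0$ forces $z=0$. If $t>0$, all members of $\Phi$ are nonnegative at $y=z/t$. Applying (A3) to evaluation at $y$ gives $q(y)^2<1$, which makes one of the forms negative.

(ii) The odd residue family is $\Phi$. The members of the even one are $1$, $q^2-1$ and $1-|y|^2$, so it is definite by (A2).

(iii) Take $C,c$ from (A3). Put $\theta=e^{-ck^r}$ and $i_0=Ck+\max_ae(a)$. Let $L$ be $(2i_0+2k+2)$-positive, and set

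$$m_j=L(t^j),\qquad m_j^*=L\big(t^jq(z/t)^{2k}\big),$$

the latter for $j\ge2k\delta$.

Let $i_0\le i\le i_0+k$. For $j=2i\pm1$, the functional $P\mapsto L(t^jP(z/t))$ is $Ck$-positive for $\Phi$. Indeed, if $\deg(aP^2)\le Ck$, then $t^j(aP^2)(z/t)$ is the form $t^{e(a)}a(z/t)$ times the square of a polynomial. Hence (A3) gives

$$m^*_{2i\pm1}\le\theta\,m_{2i\pm1}.$$

On the other hand, $q^{2k}-1=(q^2-1)\sum_{s<k}q^{2s}$, so the form $t^{2\delta}(q(z/t)^2-1)$ gives $m_{2i}\le m^*_{2i}$. Using (11) with $a=t$, we find

$$m_{2i}^2\le(m_{2i}^*)^2\le m^*_{2i-1}m^*_{2i+1}\le\theta^2m_{2i-1}m_{2i+1}.$$

Since also $m_{2i\pm1}^2\le m_{2i}m_{2i\pm2}$, it follows that

$$m_{2i}^2\le\theta^4m_{2i-2}m_{2i+2}\qquad(i_0\le i\le i_0+k).\tag{14}$$

The sequence $m_0,m_2,m_4,\dots$ is nonnegative, nonincreasing and logarithmically convex. If one of its terms vanishes, repeated use of (11) gives $m_2=0$, and there is nothing to prove. Otherwise the ratios $\rho_i=m_{2i+2}/m_{2i}$ are nondecreasing and at most 1. By (14), $\rho_{i_0}\le\theta^{4k}$, so $\rho_i\le\theta^{4k}$ for all $i\le i_0$. As $i_0\ge k$, both assertions follow.

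(iv) Condition (A1) follows from (ii) and Lemma 3(i). Condition (A2) is clear, and (A3) follows from (iii). □

**THEOREM 2.** *Let $n\ge2$, and let $p$ be an integer with $2\le p\le2n-2$. There is a polynomial problem* (P) *in $n$ variables, with linear $f$ and $D=\{x\mid|x|^2-1\le0\}$, such that:*

(i) *the origin is an isolated feasible point, and it is the only feasible point better than an essential optimal solution $\bar x$;*

(ii) *for $\gamma=f(\bar x)$ there are $c_1,c_2>0$ such that, for all sufficiently small $\varepsilon>0$,*

$$c_1(\log1/\varepsilon)^{1/p}\le d(\varepsilon)\le c_2(\log1/\varepsilon)^{1/p}.$$

*In particular, the exponent in Theorem 1 cannot be increased for any $n\ge2$.*

*Proof.* Put $r=p-1$. Lemmas 4 and 5(iv) provide a pair $(\Phi,q)$ of type $r$ in $\lfloor r/2\rfloor+1$ variables. Then $\Phi^+$ involves $\lceil p/2\rceil+1\le n$ variables. Assume first that equality holds.

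Let $A_1=t,A_2,\dots,A_m$ be the forms (13), and let $\omega$ be an even integer exceeding all their degrees. Consider

$$\min\{2t\mid h_i(x):=(1-2t)^2A_i(x)-t^\omega(1-2t)\ge0\ (i=1,\dots,m),\ |x|^2\le1\}.\tag{15}$$

At a feasible point with $t<1/2$ all $A_i$ are nonnegative, so by Lemma 5(i) that point is the origin. The origin is feasible. So is $\bar x=(1/2,0)$, and the points $(t,0)$ with $t$ slightly larger than $1/2$ are strictly feasible. This proves (i), and $\gamma=1$.

*Lower bound.* Consider the family $(1,\,1-2t,\,h_1,\dots,h_m,\,1-|x|^2)$ in the coordinates $(t,y)$. By the choice of $\omega$, its residue families along $t=0$ are those of $\Phi^+$, apart from a repeated entry 1. By Lemmas 5(ii) and 3(ii), a certificate of degree at most $k$ requires $\varepsilon\ge\exp(-Ck^p)$.

*Upper bound.* Let $\Psi=(1,\,1-2t-\varepsilon,\,h_1-\varepsilon,\dots,h_m-\varepsilon,\,1-|x|^2)$. Each polynomial

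$$(1-2t)^2A_i-\varepsilon=(h_i-\varepsilon)+t^\omega(1-2t-\varepsilon)+\varepsilon t^\omega\tag{16}$$

is a $\Psi$-sum of bounded degree. Let $k$ be large, and let $k'$ be an even integer exceeding $C'k$ by a sufficiently large but bounded amount. Suppose that $-1\notin Q_{k'}(\Psi)$. This convex cone then lies in a closed half-space, so there is a nonzero $k'$-positive functional $L$ for $\Psi$.

The ball constraint gives $0\le L(x^{2\alpha})\le L(1)$ whenever $2|\alpha|\le k'$. If $L(1)$ were zero, (11) would give $L=0$. We may therefore assume $L(1)=1$.

Put $L'(P)=L((1-2t)^2P)$. By (16), $L'$ is $C'k$-positive for $\Phi^+$, and $L'(t)\ge\varepsilon$. Also $L'(1)\le9$. Lemma 5(iii) now yields

$$\varepsilon^2\le L'(t)^2\le L'(1)L'(t^2)\le81\,e^{-4ck^p}.$$

Thus a certificate of degree at most $k'=O(k)$ exists whenever $\varepsilon>9e^{-2ck^p}$.

Finally, if $n>\lceil p/2\rceil+1$, add variables $z'$ and subtract $|z'|^2$ from both $t^2-|z|^2$ and $1-|x|^2$. Assertion (i) persists. Setting $z'=0$ turns a new certificate into an old one. Conversely, each old constraint is a new one plus a sum of squares. The order of $d(\varepsilon)$ is therefore unchanged. □

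**REMARK 1.** Lemma 3(ii) allows arbitrary $b_i$. Hence the lower bound for (15) remains valid if the ball constraint is also tightened by $\varepsilon$.

## 5. Application: d.c. and Monotonic Optimization

The usual reductions to the two canonical forms treated in [16] preserve the order of $d(\varepsilon)$ for problem (15).

**PROPOSITION 2.** *For every integer $p\ge2$, assertions* (i) *and* (ii) *of Theorem 2 hold for a polynomial problem in $\lceil p/2\rceil+2$ variables of each of the following kinds:*

(a) *minimization of a linear function over a compact convex set, under one reverse convex quadratic constraint;*

(b) *a problem* (P) *on a box, in which $f$, the $h_i$ and the one further constraint function of $D$ are increasing on the box.*

*Proof.* Start from (15) with $n=\lceil p/2\rceil+1$.

(a) Choose $M>0$ so that the functions $M|x|^2-h_i(x)$ are convex near the unit ball. Choose $W$ larger than $M$ and than their values on the ball. Minimize $2t$ subject to $M|x|^2-w\ge0$ over

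$$D=\{(x,w)\mid|x|^2\le1,\ \ M|x|^2-h_i(x)\le w\le W\ (i=1,\dots,m)\}.$$

The feasible set projects onto that of (15), with a single point over the origin, and (i) follows.

Each $h_i-\varepsilon$ is the sum of $M|x|^2-w-\varepsilon$ and $w-M|x|^2+h_i$. So a certificate for (15) gives one for the new problem. Conversely, substitute $w=M|x|^2-\varepsilon$ in a new certificate. The only additional constraint becomes $M(1-|x|^2)+(W-M+\varepsilon)$, so we obtain a certificate for (15). Both conversions change the degree by at most a constant factor.

(b) Put $h_0=1-|x|^2$ and $\lambda(x)=M\sum_jx_j$, with $M$ so large that $h_i+\lambda$ is increasing on $[-1,1]^n$ for $i=0,\dots,m$. Minimize $2t$ subject to $h_i+\lambda+w\ge0$ $(i=0,\dots,m)$ over

$$D=\{(x,w)\in[-1,1]^n\times[-Mn,Mn]\mid\lambda(x)+w\le0\},$$

the box being described by linear inequalities. Assertion (i) and the upper bound follow as in (a).

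For the lower bound, substitute $w=-\lambda(x)$. The box constraints become nonnegative combinations of the polynomials

$$2(1\pm x_j)=(1\pm x_j)^2+\sum_{i\ne j}x_i^2+\varepsilon+(h_0-\varepsilon).$$

Remark 1 now applies. □

## 6. Illustrative Example

For $n=p=2$, the construction starts from $\Phi_1$ and gives $\omega=4$ and

$$A_1=t,\quad A_2=t-4z,\quad A_3=t+4z,\quad A_4=4z^2-t^2,\quad A_5=t^2-z^2.$$

Problem (15) has the isolated optimum $(0,0)$, with value 0, and the essential optimum $(1/2,0)$, with value 1. By Theorem 2, the degree needed to discard the isolated point has exact order $\sqrt{\log1/\varepsilon}$.

Now add a sixth constraint $h_6\ge0$, formed in the same way from $A_6=A_2A_3=t^2-16z^2$. The part of the feasible set with $t\le1/2$ does not change, and neither do the two optima. However, $4A_4+A_6=-3t^2$, and so

$$-5\varepsilon=4(h_4-\varepsilon)+(h_6-\varepsilon)+5t^4(1-2t-\varepsilon)+3t^2(1-2t)^2+5\varepsilon t^4.$$

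Thus $d(\varepsilon)\le5$ for every $\varepsilon>0$. One additional constraint moves the problem from case (b) of Theorem 1 to case (a). By that theorem, no planar problem has an order of growth strictly between these two.

## 7. Conclusions

For polynomial problems, the evidence required by incumbent transcending cannot always be given by certificates (2) of bounded degree. When it cannot, degree $k$ certifies no tolerance below $\exp(-Ck^{2n-2})$, with $C$ depending on the problem. This limit is attained in every dimension $n\ge2$, and so is each rate $\exp(-\Theta(k^p))$ with $p=2,\dots,2n-3$.

These results concern certificates with one multiplier for each inequality. They do not bound the work of branch and bound procedures, and they do not classify all possible orders of growth. We do not know whether an unbounded, finite $d(\varepsilon)$ must always have order $(\log1/\varepsilon)^{1/p}$ for a positive integer $p$.
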